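# Tight limits on persistent monitoring under changing event rates for identical agents on a graph

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider $M$ identical agents that move on a connected undirected graph with $N$ nodes, one edge per step, to detect Poisson events. The event rates vary with time, do not react to the agents, and are revealed $H$ steps ahead. We study the worst-case factor that the best dispatch policy loses, over long missions, against a planner that knows all future rates. With unrestricted rates and no preview, the factor for randomized policies is the burning number of the graph, up to absolute constants, whenever $M$ does not exceed that number. On a square grid we determine its order for every $M$, every $H$ and every cap on the rates. With no cap it is $\Theta(1+\min\{N^{1/3},N/H^2,N/M\})$. On the same grid, with no cap and $M\le N$, deterministic policies lose $\Theta(\min\{N^{1/2}M^{-1/4},N/M\})$ as long as $H$ is at most a small constant times $\sqrt{N/M}$.

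**Keywords:** Multi-agent systems, Persistent monitoring, Competitive analysis, Graph burning.

## 1. INTRODUCTION

A patrol designed for today's event rates may be poor tomorrow. This is one reason why Rezazadeh and Kia [1] dispatch monitoring agents with a receding horizon. They reward each scan by the probability that an event has occurred since the previous scan, and they plan each horizon greedily to within a factor $1/2$. Their later paper [2] allows general concave rewards and adds a terminal reward. General submodular methods raise the factor to $1-1/e$ [3]. As noted in [4], however, the guarantee refers to one planning horizon. It does not say how much of the mission's reward survives when the rates change.

We ask how much any method can guarantee. A policy sees the rates of all nodes $H$ steps ahead, may use unlimited computation, and is compared with the best schedule for the whole mission. We work with identical agents and equal travel times, as in the simulations of [1]. The lower bounds therefore also limit the more general model of that paper.

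The closest earlier work concerns online algorithms. One agent on a complete graph, with event probabilities 0 or 1, is a multi-queue switch with unit buffers. There the optimal loss is a constant [5, 6]. Travel times appear in the dynamic traveling repair and whack-a-mole problems [7, 8], where requests expire at deadlines. Our events never expire, but events at the same node merge if no scan separates them. Poisson monitoring with constant rates is treated in [9]. We know of no earlier tight bounds for changing rates on general graphs or grids.

Our main result, Theorem 3, expresses the optimal loss through coverings of the graph by balls, for fleets up to a size determined by the graph. For unrestricted rates and no preview, the resulting parameter is the burning number [10], up to a factor of two. The lower bound uses one randomly relocated hot region, much like the first simulation in [1]. The matching policy chooses at random between guarding active regions and collecting the events left in them. Theorem 6 characterizes deterministic policies for unrestricted rates and no preview. Section 5 gives the laws for grids.

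Some ingredients are borrowed. Following one randomly chosen simulated team is the classify-and-select method [11]. Shifting guards along a path is familiar from eternal domination [12]. Proposition 5 combines the greedy analysis of [13] with a doubling rule from interval scheduling [14].

## 2. PRELIMINARIES

*Notation:* $G$ is a connected undirected graph with node set $\mathcal V$ and $N$ nodes. Distances count edges, and a walk may stay at a node. Time intervals contain integers only. The symbol $\beta$ denotes a quantity that depends neither on the mission length nor on the rates. Its value may change between lines.

*Coverings:* Let $\gamma(\rho)$ be the least number of balls of radius $\rho$ that cover $\mathcal V$. For an integer $s\ge1$, define

$$b=\min\{r\in\mathbb Z_{\ge1}:\ \gamma(rs)\le r\}.\tag{1}$$

The *burning number* of $G$ is the least $k$ such that balls of radii $0,1,\dots,k-1$ cover $\mathcal V$. For $s=1$ it lies between $b$ and $2b$.

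*Tours:* Traversing a spanning tree of a connected set of $k$ nodes gives a closed walk of length less than $2k$. Hence $\lceil k/s\rceil$ agents spaced along this walk can visit every node of the set in any $2s$ consecutive steps.

*Submodular functions:* Write $f(X\mid Y)=f(X\cup Y)-f(Y)$. If $f$ is monotone and submodular, then $f(X\mid Y)$ is subadditive in $X$ and nonincreasing in $Y$.

## 3. PROBLEM DEFINITION

### 3.1 Problem setting

At each step $t=1,\dots,T$, each of the $M$ agents stays put or moves to a neighbor, and then scans its node. Events at node $v$ form a Poisson process with rate $\lambda_v(\cdot)$. The probability of an event during step $t$ is

$$p_v(t)=1-\exp\Big(-\int_{t-1}^t\lambda_v(u)\,du\Big).$$

We assume $p_v(t)\le1/s$ for a known integer $s\ge1$. The case $s=1$ places no restriction on the rates. We call $P_v(I)=\sum_{t\in I}p_v(t)$ the *mass* of the interval $I$.

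Suppose $v$ is scanned at time $t$ and was last scanned at time $t'<t$, with $t'=0$ for the first scan. The *gap* of this scan is $(t',t]$. As in [1], the scan earns

$$1-\prod_{u\in(t',t]}(1-p_v(u)).$$

Simultaneous scans of a node count once. For any set $X$ of scans, feasible or not, $R(X)$ is the total reward and $R_C(X)$ is the part earned at nodes of $C\subset\mathcal V$.

**Lemma 1.**

(a) Each $R_C$ is monotone and submodular.

(b) A scan whose gap has mass $P$ earns between $\frac12\min\{1,P\}$ and $\min\{1,P\}$.

(c) Suppose $v$ is scanned in any $2s$ consecutive steps of an interval $I$. Then its scans in $I$ earn at least a quarter of its mass from the start of $I$ to the last of these scans.

*Proof.* Part (a) is the observation of [1, Theorem 4], and we include a short argument. Fix the steps $u_1<u_2<\cdots$ in which events occur at $v$. A scan detects an event exactly when it is the first scan in one of the intervals $[u_j,u_{j+1})$, the last of which is unbounded. So $R_C$ is an average of coverage functions.

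Part (b) holds because the reward lies between $1-e^{-P}$ and $\min\{1,P\}$. In (c), the part of each gap inside $I$ has mass $P\le2$, so $\frac12\min\{1,P\}\ge P/4$. □

### 3.2 Objective statement

A policy has *preview* $H$ if, when choosing the move that follows time $t$, it knows $p_v(u)$ for all $v$ and all $u\le t+H$. The rates are fixed before the mission and do not depend on the policy's random choices. Given the rates over its horizon $N_H$, the scheme of [1] is a deterministic policy with preview $N_H$. The same is true if its greedy planner is replaced by an exact one.

Let $\mathrm{OPT}$ be the largest reward of any schedule for the $M$ agents. A policy is *$c$-competitive* if, for all rates and all $T$,

$$\mathrm{OPT}\le c\,\mathbb E[R]+\beta.$$

Let $\mathsf C$ be the infimum of such $c$ over randomized policies, and $\mathsf C_{\det}$ the infimum over deterministic ones. Both depend on $G,M,H,s$, and $1\le\mathsf C\le\mathsf C_{\det}$. Our objective is to find their order. The basic obstruction is the following.

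**Lemma 2 (a moving hot region).** Let $L\ge1$ be an integer. Let $C_1,\dots,C_K$ be connected sets of $k\le Ms$ nodes each, whose neighborhoods of radius $L+H$ are pairwise disjoint. Then

$$\mathsf C\ge\frac1{32}\min\Big\{\frac Ls,\ \frac{Kk}{Ms}\Big\}.$$

*Proof.* We may assume $L\ge4s$, since $\mathsf C\ge1$. Divide the mission into phases. A phase has $N+H$ quiet steps, ending at a time $t_0$, followed by $L$ hot steps. Choose $J\in\{1,\dots,K\}$ uniformly and independently for each phase. Set $p_v(t)=1/(2s)$ for $v\in C_J$ during the hot steps, and $p_v(t)=0$ otherwise.

A planner that knows $J$ moves to $C_J$ during the quiet steps and tours it during the hot steps. By Lemma 1(c), it earns at least $k(L-2s)/(8s)\ge kL/(16s)$ per phase.

Under any policy, the positions at time $t_0-H$ are independent of $J$. An agent can scan $C_J$ during the hot steps only if it is within $L+H$ of $C_J$ at that time. This has probability at most $1/K$. Such scans therefore earn at most $ML/K$ per phase in expectation.

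Every other scan with positive reward is the first scan of a node after one of its hot periods. There are at most $k$ of these for each phase. Averaging the competitive inequality over the rates and letting the number of phases grow gives

$$\mathsf C\ge\frac{kL/(16s)}{k+ML/K},$$

which implies the claim. □

Zero rates are only a convenience. Our lower bounds hold even if the policy knows $T$, and replacing each zero by $1/(2sNT)$ changes any schedule's reward by less than one.

## 4. OPTIMAL GUARANTEES UNDER CHANGING RATES

**Theorem 3 (randomized policies).** For all $G,M,H,s$,

$$\mathsf C\le\min\Big\{504\,b,\ \ 9\,\gamma(\lfloor H/6\rfloor),\ \ 4\Big\lceil\frac N{Ms}\Big\rceil\Big\}.\tag{2}$$

If $M\le2b$, then

$$\mathsf C\ge2^{-10}\min\{b,\ \gamma(4H)\}.\tag{3}$$

In particular, $\mathsf C=\Theta(b)$ whenever $M\le2b$ and $4H\le(b-1)s$.

For $M\le2b$, the bounds thus agree on every graph up to constant factors in the ratio and in the preview.

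*Proof of (3).* The claim is trivial for $b\le8$. Otherwise put $r=\lfloor(b-1)/8\rfloor\ge b/16$ and $L=rs$. Minimality in (1) gives

$$\gamma(8L)\ge\gamma((b-1)s)\ge b.$$

In particular $N>L$. Choose a maximal set of nodes with pairwise distances greater than $4L+2H$. Balls of that radius around these nodes cover $G$, so their number satisfies

$$K\ge\gamma(4L+2H)\ge\min\{b,\gamma(4H)\}.$$

From each chosen node, take the first $k=\min\{Ms,L\}$ nodes of a breadth-first search. These sets are connected and lie within distance $L$ of their roots. Their neighborhoods of radius $L+H$ are therefore disjoint. Since $k/(Ms)=\min\{1,r/M\}\ge1/32$, Lemma 2 gives (3). The last assertion of the theorem follows from (2), (3) and $\gamma((b-1)s)\ge b$. □

For the upper bounds we may choose the starting positions freely. Indeed, a policy can spend $N$ steps reaching them and treat the rates in those steps as zero. Setting those rates to zero does not increase its reward and lowers $\mathrm{OPT}$ by at most $N^2$.

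We will also simulate a larger fleet, split into $K$ teams of $M$ agents. If the real agents copy a uniformly chosen team, subadditivity shows that they earn at least $1/K$ of the simulated fleet's reward in expectation.

The last term of (2) follows at once. Let $K=\lceil N/(Ms)\rceil$ teams tour $G$. By Lemma 1, they earn a quarter of the total mass, up to $\beta$, while $\mathrm{OPT}$ is at most the total mass. The next two subsections prove the other terms.

### 4.1 A policy that needs no preview

Put $\rho=bs$, and fix at most $b$ *posts* whose balls of radius $\rho$ cover $G$. Join two posts if their distance is at most $3\rho$. Posts that cover adjacent nodes are within $2\rho+1\le3\rho$ of each other, so this auxiliary graph is connected. Fix a rooted spanning tree of it. Note that the diameter of $G$ is at most $3b\rho$.

We divide time at three scales:

- a *slot* has $s$ steps;
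- a *round* has $10b$ slots, or $10\rho$ steps;
- an *epoch* has $b$ rounds, or $10b\rho$ steps.

A *beat* is a walk with $s$ positions, which is what an agent traverses in one slot.

Algorithm 1 keeps a weight $w_v(t)=\min\{1,P_v((t',t])\}$, where $t'$ is the last time before $t$ at which it *reset* $v$, or $0$ if there is none. Resets are bookkeeping only and occur at the ends of epochs. Weights are thus nondecreasing within an epoch.

**Algorithm 1** Selection of beats in one epoch

1. Start with all nodes unmarked.
2. At the end of each round, do the following for $i=1,\dots,M$ in turn. Choose a beat that maximizes the total current weight of its distinct unmarked nodes. Give it label $i$ and mark its nodes.
3. After the last round's selection, reset every marked node.

Write $\bar w_v$ for the weight at the end of the epoch, before the reset. Let $\Phi$ be the sum of $\bar w_v$ over the marked nodes of all completed epochs. We simulate two fleets.

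*Collectors.* There are $M$ collectors, based at the root. In each epoch, collector $i$ visits the $b$ beats that received label $i$ in the previous epoch. Walking around the tree takes at most $6b\rho$ steps. A detour from the nearest post, along a beat and back, takes at most $2(\rho+s)\le4\rho$ steps. The trip therefore fits in one epoch.

*Guards.* For each label $i$ there are two squads of $2b$ guards, one for odd epochs and one for even epochs. A squad starts its epoch with a guard at each post and at least $b$ reserves at the root.

Suppose a beat with label $i$ is chosen at the end of round $j<b$. Let $c$ be a post within distance $\rho$ of its first node. During round $j+1$, three things happen simultaneously:

- the guard at $c$ moves to that first node;
- each other posted guard on the tree path from the root to $c$ advances one post toward $c$;
- a reserve takes over the root.

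This takes at most $3\rho$ steps and leaves every post occupied. From round $j+2$ to the end of the epoch, the dispatched guard traverses its beat once per slot, in alternating directions. The squad returns to its initial positions during the next epoch.

*The policy.* With probability $1/2$, the real agents copy the collectors. Otherwise they copy one of the $4b$ teams into which we split the $4bM$ guards, chosen uniformly.

**Proposition 4.** This policy is $504b$-competitive.

*Proof.* Let $Y$ and $W$ be the scans of the collectors and of the guards. Then

$$\mathbb E[R]\ge\tfrac12R(Y)+\tfrac1{8b}R(W).\tag{4}$$

We first bound $\Phi$. Let $t_1<t_2<\cdots$ be the reset times of a node $v$, and put $t_0=0$. A collector scans $v$ at a time $y_j$ in the epoch after $t_j$, except possibly for the last reset. Put $y_{-1}=y_0=0$. Then $(t_{j-1},t_j]\subset(y_{j-2},y_j]$.

By Lemma 1(b) and subadditivity of $\min\{1,\cdot\}$, the collectors earn at least $w_v(t_j)/2$ at $v$ during $(y_{j-2},y_j]$. Each time belongs to at most two of these intervals. Hence

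$$\Phi\le4R(Y)+N.\tag{5}$$

Now let $X$ be an optimal schedule, and let $Z$ contain a fictitious scan at every reset. We bound $R(X\cup Z)$, which is at least $\mathrm{OPT}$. In $X\cup Z$, a scan of $v$ at time $t$ earns at most $w_v(t)$. So the scans in $Z$ earn at most $\Phi$.

For an interval $I$ within one epoch, the scans of $v$ in $I$ earn at most

$$w_v(\max I)+P_v(I),\tag{6}$$

where the first term pays for the first scan. If $I$ is a slot, then $P_v(I)\le1$, and hence $P_v(I)\le w_v(\max I)$. A slot therefore yields at most $2w_v(\max I)$ at $v$.

An unfinished last epoch contributes at most $\beta$. We split the remaining scans of $X\setminus Z$ into three classes. Consider a scan of $v$ in round $j$ of a completed epoch.

*Class 1: $v$ is still unmarked after the selection that ends round $j$.* In each slot of this round, optimal agent $i$ follows a beat. That beat was a candidate when label $i$ was assigned. The weight of its nodes that remain unmarked is thus at most the weight newly marked by label $i$, both measured at the end of the round. Summing over agents, over the $10b$ slots and over rounds shows that this class earns at most $20b\Phi$.

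*Class 2: $v$ is first marked at the end of round $j$ or $j-1$.* For each marked node this concerns at most $20b$ slots, each yielding at most $2\bar w_v$. The class earns at most $40b\Phi$.

*Class 3: $v$ was marked earlier in the epoch.* Let $I$ be the part of the epoch that begins one full round after $v$ was first marked. A guard scans $v$ in every slot of $I$, and the last slot has mass at most $\bar w_v$. By Lemma 1(c), the guards earn at least $(P_v(I)-\bar w_v)/4$ at $v$ during $I$. By (6), this class earns at most $2\Phi+4R(W)$.

Adding these bounds and applying (5) and (4),

$$\begin{aligned}\mathrm{OPT}&\le(60b+3)\Phi+4R(W)+\beta\\&\le252b\,R(Y)+4R(W)+\beta\le504b\,\mathbb E[R]+\beta.\qquad\square\end{aligned}$$

For $s=1$ a beat is a single node, and an $O(b)$-competitive policy can be run in polynomial time per step. Indeed, the proof works with any $r$ in place of $b$, given a cover by $r$ balls of radius $r$. For $r=1,2,\dots$, take a maximal set with pairwise distances greater than $r$, and stop when it has at most $r$ nodes. This happens by $r=2b$.

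### 4.2 Using the preview

**Proposition 5.** Let $K=\gamma(\lfloor H/6\rfloor)$. Then $\mathsf C\le9K$. If $M\ge K$, then $\mathsf C_{\det}\le18K$.

*Proof.* Put $\ell=2\lfloor H/6\rfloor$. Partition $\mathcal V$ into $K$ cells, each of diameter at most $\ell$ in $G$. We show that a team of $a\le M$ agents assigned to a cell $C$ can deterministically make scans $Y$ with

$$R_C(X)\le(9M/a)\,R_C(Y)+\beta\tag{7}$$

for every schedule $X$. Sending all agents to a uniformly chosen cell then gives the first claim. Assigning $\lfloor M/K\rfloor\ge M/(2K)$ agents to each cell gives the second.

If $\ell=0$, the cell is one node and staying there is optimal. Otherwise let block $j$ be the interval $((j-1)\ell,j\ell]$. A *route* is a walk during one block that begins and ends in $C$. Let $Y$ contain the scans of the routes accepted so far. The *greedy plan* for block $j$ selects $a$ routes in turn, each maximizing the increase in $R_C$ given $Y$ and the earlier selections. Ties are broken in a fixed way. Denote its total gain by $g_j$.

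For $j\ge2$, the team acts as follows at time $(j-2)\ell$. If it accepted the plan for block $j-1$, it skips block $j$. Otherwise it computes $g_j$ and $g_{j+1}$, both relative to the current $Y$. It accepts the plan for block $j$ if $g_{j+1}\le2g_j$, and rejects it otherwise. This uses preview $3\ell\le H$ and leaves block $j-1$ free for reaching the starting nodes. If a gain is computed twice, $Y$ has not changed in between.

A skipped block has at most twice the gain of the accepted block before it. Along a run of rejected blocks the gains more than double, so their sum is at most the gain of the next accepted block. A final run contributes at most $\beta$, since every gain is at most $M\ell$. Therefore

$$\sum_jg_j\le4R_C(Y)+\beta.$$

Let $X_j$ be the scans of $X$ in $C$ during block $j$. They are contained in $M$ routes, because each agent can be made to wait before its first and after its last visit to $C$ in the block. Once the greedy plan has been added, any route gains at most $g_j/a$. By submodularity, the final set $Y$ satisfies

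$$R_C(X_j\mid Y)\le g_j+Mg_j/a\le2Mg_j/a.$$

Now $R_C(X)\le R_C(Y)+\sum_jR_C(X_j\mid Y)+\beta$ gives (7). □

This completes the proof of Theorem 3.

### 4.3 Deterministic policies

Let $\tau$ be the least integer $L\ge1$ with the following property. There is a placement of the $M$ agents from which, for every set $S$ of at most $M$ nodes, they can scan at least half of $S$ within $L$ steps. For $M=1$ and $N\ge2$, this is the radius of $G$.

**Theorem 6 (deterministic policies).** For every $G$ and $M$, with $s=1$ and $H=0$,

$$\tau/5\le\mathsf C_{\det}\le14\tau.$$

*Proof.* For the lower bound we may assume $\tau\ge2$. We construct the rates in advance by simulating the policy. Each phase begins with $N$ quiet steps. For the resulting placement there is a set $S$, with $1\le|S|\le M$, of which fewer than half can be scanned in the next $\tau-1$ steps. During those steps, give each node of $S$ probability $1/2$ up to and including its first scan. All other probabilities are zero.

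At most $|S|$ scans of the policy have gaps containing mass from this phase. A planner that stations agents on $S$ earns at least $|S|(\tau-1)/4$. Hence $\mathsf C_{\det}\ge\max\{1,(\tau-1)/4\}\ge\tau/5$.

For the upper bound, call $v$ *ripe* at time $t$ if its mass since the policy's last scan before $t$ is at least one. The policy works in cycles of $2\tau$ steps, starting from the placement that defines $\tau$. At the end of a cycle, let $F$ be the set of nodes that are ripe and not scanned at that time. In the next cycle the policy picks $\min\{M,|F|\}$ of them, scans at least half, and returns. That cycle earns at least $\min\{M,|F|\}/4$.

Let $Y$ be its scans and $X$ an optimal schedule. In $X\cup Y$, the scans of an unripe node within a gap of $Y$ of mass $P$ earn at most $\min\{1,P\}$ together. All scans of unripe nodes thus earn at most $2R(Y)+N$.

A scan of a ripe node earns at most one. There are two cases.

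- The policy scans that node at the same time or later in the cycle. Charge the first such scan, which earns at least $1/2$ in $Y$ and is charged at most $2\tau$ times. The total is at most $4\tau R(Y)$.
- Otherwise the scan belongs to $X$, and the node is in $F$ at the end of the cycle. The cycle contains at most $2\tau\min\{M,|F|\}$ such scans. The total is at most $8\tau R(Y)+\beta$.

Thus $\mathrm{OPT}\le(2+12\tau)R(Y)+\beta$. □

## 5. DEMONSTRATIVE EXAMPLES

Our first example is the grid $\{1,\dots,n\}^d$, with $N=n^d$. Two nodes are adjacent if they differ by at most one in each coordinate. The case $d=2$ is the network simulated in [1].

**Theorem 7 (grids).** Fix $d$. For all $n,M,H,s$, we have $\mathsf C=\Theta(1+m)$, where

$$m=\min\Big\{\Big(\frac N{s^d}\Big)^{1/(d+1)},\ \frac N{H^d},\ \frac N{Ms}\Big\}$$

and the middle term is omitted for $H=0$.

*Proof.* Here $\gamma(\rho)=\lceil n/(2\rho+1)\rceil^d$. Hence $b=O(1+(N/s^d)^{1/(d+1)})$, and (2) gives the upper bound.

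For the lower bound we may assume $m\ge9^d$. Put $L=\lceil ms\rceil$ and $q=L+H$. Both $ms$ and $H$ are at most $(N/m)^{1/d}$, so $q\le3(N/m)^{1/d}\le n/3$. The grid therefore contains $K\ge N/(6q)^d$ disjoint cubes of side $3q$.

In the central cube of side $q$ of each, choose a connected set of $k=\min\{Ms,q^d\}$ nodes. The neighborhoods of radius $q$ of these sets are disjoint, and

$$\frac{Kk}{Ms}\ge6^{-d}\min\Big\{\frac N{q^d},\frac N{Ms}\Big\}\ge18^{-d}m.$$

Since $L/s\ge m$, Lemma 2 completes the proof. □

In the plane with unrestricted rates, the loss stays of order $N^{1/3}$ until the preview exceeds order $N^{1/3}$ or the fleet exceeds order $N^{2/3}$. More generally, if $M$, $H$ and $s$ are fixed and the map grows, no policy retains a constant fraction of the optimum.

Our second example concerns deterministic policies in the plane, the class that contains the scheme of [1]. The proof is in Appendix A.

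**Theorem 8 (deterministic policies on the square grid).** Let $d=2$, $s=1$ and $M\le N$.

(a) If $H\le\frac1{1000}\sqrt{N/M}$, then $\mathsf C_{\det}=\Theta(\min\{N^{1/2}M^{-1/4},\,N/M\})$.

(b) If $H\ge12\sqrt{N/M}$ and $M\le N^{1/3}$, then $\mathsf C_{\det}=\Theta(1+N/H^2)=\Theta(\mathsf C)$.

For a fixed fleet and a fixed horizon, the best deterministic policy thus loses $\Theta(N^{1/2})$. One random choice at the start of the mission reduces this to $\Theta(N^{1/3})$.

## 6. CONCLUSION AND FUTURE WORK

For identical agents with equal travel times, we bounded the robustness that any dispatch policy can have against changing event rates. For fleets of size at most $2b$, ball coverings determine the optimal randomized guarantee on every graph, up to constant factors in the ratio and the preview. On grids its order is determined for all fleet sizes, previews and rate caps.

Our constants are large, so the results describe scaling and give little numerical information about small maps. We have not characterized randomized policies for larger fleets on arbitrary graphs, or deterministic policies for every combination of fleet size and preview. Heterogeneous agents and unequal travel times also remain open.

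## REFERENCES

[1] N. Rezazadeh and S. S. Kia, "A sub-modular receding horizon approach to persistent monitoring for a group of mobile agents over an urban area," *IFAC-PapersOnLine*, vol. 52, no. 20, pp. 217–222, 2019.

[2] N. Rezazadeh and S. S. Kia, "A sub-modular receding horizon solution for mobile multi-agent persistent monitoring," *Automatica*, vol. 127, 2021.

[3] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák, "Maximizing a monotone submodular function subject to a matroid constraint," *SIAM Journal on Computing*, vol. 40, 2011.

[4] Y. Zolfimoselo, N. Geroliminis, and M. Kamgarpour, "Cooperative multi-agent reinforcement learning with submodular trajectory rewards," arXiv:2611.04774, 2026.

[5] Y. Azar and Y. Richter, "Management of multi-queue switches in QoS networks," *Algorithmica*, vol. 43, 2005.

[6] M. Bienkowski, "An optimal lower bound for buffer management in multi-queue switches," *Algorithmica*, vol. 68, 2014.

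[7] S. Irani, X. Lu, and A. Regan, "On-line algorithms for the dynamic traveling repair problem," *Journal of Scheduling*, vol. 7, 2004.

[8] S. Gutiérrez, S. O. Krumke, N. Megow, and T. Vredeveld, "How to whack moles," *Theoretical Computer Science*, vol. 361, 2006.

[9] J. Yu, S. Karaman, and D. Rus, "Persistent monitoring of events with stochastic arrivals at multiple stations," *IEEE Transactions on Robotics*, vol. 31, 2015.

[10] A. Bonato, J. Janssen, and E. Roshanbin, "How to burn a graph," *Internet Mathematics*, vol. 12, 2016.

[11] B. Awerbuch, Y. Bartal, A. Fiat, and A. Rosén, "Competitive non-preemptive call control," in *ACM-SIAM Symposium on Discrete Algorithms*, 1994.

[12] W. Goddard, S. M. Hedetniemi, and S. T. Hedetniemi, "Eternal security in graphs," *Journal of Combinatorial Mathematics and Combinatorial Computing*, vol. 52, 2005.

[13] M. L. Fisher, G. L. Nemhauser, and L. A. Wolsey, "An analysis of approximations for maximizing submodular set functions II," *Mathematical Programming Study*, vol. 8, 1978.

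[14] G. J. Woeginger, "On-line scheduling of jobs with fixed start and end times," *Theoretical Computer Science*, vol. 130, 1994.

[15] L. Few, "The shortest path and the shortest road through n points," *Mathematika*, vol. 2, 1955.

## Appendix A. Proof of Theorem 8

*Upper bound in (a).* A policy may ignore its preview, so by Theorem 6 it suffices to bound $\tau$. Spacing the agents along a tour gives $\tau\le\lceil2N/M\rceil$.

For the other bound, put $a=\lfloor M^{1/4}\rfloor$. Split the grid into $a^2$ boxes with sides at most $\ell=\lceil n/a\rceil$, and put $a^2$ agents in each.

Any $u\le M$ nodes of a box lie on a walk of length $O(\ell\sqrt u)=O(\ell a^2)$ within the box. This is the strip argument of [15]: traverse strips of height $\lceil\ell/\sqrt u\rceil$ in turn, with a vertical detour to each node. Cut the walk into $a^2$ pieces of length $O(\ell)$. Each agent reaches its piece within $\ell$ steps. Hence $\tau=O(n/M^{1/4})$.

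*Lower bound in (a).* Put

$$k=\lfloor\sqrt M\rfloor,\qquad x=\Big\lfloor\frac n{100k^{3/2}}\Big\rfloor,\qquad L=kx.$$

If $x=0$, then $M=\Omega(N^{2/3})$. Since also $H^2\le N/M$, Theorem 7 gives $\mathsf C_{\det}=\Omega(N/M)$, as required.

Suppose $x\ge1$. Then $n/(200\sqrt k)\le L\le n/(100\sqrt k)$. The assumption on $H$ gives $H/x\le\sqrt k/5$, and in particular $H\le L$.

We again construct the rates by simulating the policy. A phase has $N+H$ quiet steps, ending at $t_0$, followed by $L$ hot steps. The grid contains at least $N/(14L)^2$ disjoint squares of side $7L$. Since $M\le4k^2$, one of them contains

$$A\le196ML^2/N\le k/10$$

agents at time $t_0-H$. In its central square of side $L$, choose a $k\times k$ array $S$ with spacing $x$.

At a hot step $t$, call $v\in S$ *blocked* if some agent was within distance $H+x$ of it at time $t-H$. Give unblocked nodes of $S$ probability $1/2$, and all other nodes probability zero. This is well defined, because the positions at time $t-H$ are chosen before the rates of step $t$ are revealed.

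Agents outside the chosen square at time $t_0-H$ are farther than $3L$ from $S$. They can neither block nor scan it during the hot steps. Each of the other $A$ agents blocks at most

$$(3+2H/x)^2\le18+k/3$$

nodes per step. If $k<10$, then $A=0$. Otherwise $A(18+k/3)\le k^2/2$. A planner that stations $k^2\le M$ agents on $S$ therefore earns at least $k^2L/4$ per phase.

We now count the policy's scans whose gaps contain mass from this phase. At most $k^2$ occur after the hot steps. During the hot steps, two such scans by one agent are at least $x$ steps apart. For different nodes this follows from the spacing. For the same node, the node was unblocked at some step between the two scans, and at that step the agent was farther than $x$ from it.

There are thus at most $k^2+A(k+1)\le2k^2$ such scans, each earning at most one. Consequently

$$\mathsf C_{\det}\ge L/8=\Omega(N^{1/2}M^{-1/4}).$$

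*Part (b).* With $k=\lfloor\sqrt M\rfloor$, we have $2\lfloor H/6\rfloor+1\ge H/6\ge n/k$. Hence $\gamma(\lfloor H/6\rfloor)\le k^2\le M$, and Proposition 5 gives $\mathsf C_{\det}=O(1+N/H^2)$. Finally, $N/H^2\le M\le N^{1/3}\le N/M$, so Theorem 7 gives the matching lower bound. □
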